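\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{cite}
\usepackage{hyperref}

\def\reals{\mathbb{R}}
\def\E{\operatorname{E}}
\def\Prob{\operatorname{P}}
\def\Cov{\operatorname{Cov}}
\def\MI{\operatorname{I}}
\def\Ent{\operatorname{H}}
\def\KL{\operatorname{D}}
\def\tp{^{\mathrm{T}}}
\def\dd{\,\mathrm{d}}
\def\bS{\mathbf{S}}
\def\bT{\mathbf{T}}
\def\bU{\mathbf{U}}
\def\ba{\mathbf{a}}
\def\br{\mathbf{r}}
\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\setA{\mathcal{A}}
\def\setD{\mathcal{D}}
\def\setG{\mathcal{G}}
\def\side{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

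\title{Convex Quantization Needs $\sqrt{n}$ Bits to Beat Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantizers with convex regions are attractive because they keep likelihoods
logconcave. However, the best statistics for inference are nonlinear unless the
noise is Gaussian, and rounding them need not produce convex regions. How many
bits, then, does convexity cost? We answer this question for linear models with
$n$ samples in i.i.d.\ logconcave non-Gaussian noise of finite Fisher
information. An unconstrained quantizer can retain $99\%$ of the information with
a number of bits that is bounded in $n$. We prove that a convex quantizer with
$o(\sqrt n)$ bits is asymptotically no better than least squares, and that one
with many more than $\sqrt n$ bits can be fully efficient. For smooth noise, and
up to rates proportional to $n$, the smallest fraction of the information lost
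with $b$ bits is of order $n/(n+b^2)$.
\end{abstract}

\begin{IEEEkeywords}
Fisher information, Likelihood, Logconcavity, Vector quantization, Task-based
quantization.
\end{IEEEkeywords}

\section{Introduction}

A quantizer that feeds an estimator should retain the information in the data,
and it should leave a likelihood that can be maximized. Del Aguila Pla,
Boquet-Pujadas, and Jald\'en~\cite{Pla2022}, building on
\cite{Prekopa1973,Pratt1981,Burridge1982}, gave a simple way to meet the second
requirement. They proved that any vector quantizer with convex regions yields a
logconcave likelihood for the location parameter of a linear model with
logconcave noise. In this paper, we determine what this guarantee costs in terms
of the first requirement.

The cost applies to many acquisition systems. Banks of analog-to-digital
converters (ADCs), lattice quantizers, and nearest-neighbor codebooks are convex.
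So is an analog linear combiner followed by ADCs, the usual architecture in
task-based quantization~\cite{Shlezinger2019}, and so is any finite adaptive
sequence of linear comparisons. Non-Gaussian noise is common too. Laplace noise,
for example, is used both to model impulsive interference and to protect privacy.
For a constant signal in Laplace noise, the sample median has asymptotically half
the variance of the sample mean, and a few bits of the median retain most of this
gain. We show that none of the systems above retains any of it with $o(\sqrt n)$
bits.

Earlier work treats the two requirements separately. For given convex regions,
the computation, identifiability, and uniqueness of estimates are studied in
\cite{Fotakis2021,Kalavasis2026,Sablica2026}. The Fisher information of quantized
data is studied for scalar quantizers in \cite{Venkita2007,Farias2013} and for
arbitrary ones in \cite{Barnes2020}. Bounds that hold for all quantizers of a
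given rate cannot detect a cost of convexity. The convexity of optimal regions
has been examined for signal reconstruction~\cite{Gyorgy2002}, which is a
different objective.

The closest results come from convex geometry. De, Nadimpalli, and
Servedio~\cite{De2023} proved that $2^{\Theta(\sqrt n)}$ halfspaces are necessary
and sufficient to approximate, to a small constant error in Gaussian measure, the
centered Euclidean ball of measure $1/2$. Their upper bound adapts a random
polytope of Nazarov~\cite{Nazarov2003}. Their lower bound shows that the
covariance between the squared norm and the indicator of a polytope with $k$
facets is $O(\log k)$. Our Lemmas~\ref{lem:blind} and~\ref{lem:hinge} are in the
spirit of these two arguments. They differ in that they treat whole partitions,
non-Gaussian measures, and additive statistics that need not be convex. Our
construction also uses the Poisson functional representation of Li and
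El~Gamal~\cite{Li2018}. We are not aware of an earlier separation, growing with
$n$, between convex and unconstrained quantizers in this model.

Section~\ref{sec:free} sets up the model and reviews what can be done without
convexity. Section~\ref{sec:convex} states our main result, which locates the
threshold at $\sqrt n$ bits and gives the order of the loss beyond it.
Section~\ref{sec:proofs} proves it, with the help of a construction that we defer
to the Appendix.

\section{Efficiency of Unconstrained Quantizers}\label{sec:free}

Without a constraint on the regions, a bounded number of bits is enough for
nearly efficient estimation. This is standard, and we record it in
Proposition~\ref{prop:free} in the form that we need later.

We use the model of \cite{Pla2022} with a known scale,
\begin{equation}\label{eq:model}
  \by=\bS\bx+\bw\in\reals^n,\qquad \bx\in\reals^m .
\end{equation}
The noise samples $w_1,\dots,w_n$ are independent and have a common logconcave
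pdf $f$ of mean $0$ and variance $1$. We assume that $f$ is absolutely continuous
on $\reals$ and that its score $\varphi\coloneqq-f'/f$, defined on the open
interval $\Omega\coloneqq\{f>0\}$, satisfies
$J\coloneqq\E[\varphi(w_1)^2]<\infty$. Integration by parts gives
\begin{equation}\label{eq:score}
  \E[\varphi(w_1)]=0,\qquad \E[w_1\varphi(w_1)]=1 .
\end{equation}
Hence $J\geq1$, with equality only for Gaussian noise. Laplace noise has $J=2$.
We also assume that $\bS\tp\bS=n\mathbf I$ and that the rows $\bs_i\tp$ of $\bS$
have Euclidean norm at most $\kappa$. This implies $m\leq\kappa^2$.

\begin{remark}[Normalization of the Observation Matrix]
Any $\bS$ of full column rank takes this form after a linear change of $\bx$, and
$\kappa^2/n$ is then a bound on its leverages. A constant signal corresponds to
$\bS=\mathbf 1$ and $m=\kappa=1$.
\end{remark}

Throughout, $c$ and $C$ are positive constants that depend only on $f$, $\kappa$,
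and any function shown as a subscript. They may change from line to line. Scalar
functions and rounding act on vectors entrywise. We write $\|\cdot\|_p$ for the
$L^p$ norm of a random variable, or of the Euclidean length of a random vector or
matrix, and $\|g\|_f\coloneqq\|g(w_1)\|_2$. Logarithms are natural, which changes
bit counts only by a constant factor. We often use that a sum of $n$ independent
centered terms with bounded fourth moments has $L^4$ norm $O(\sqrt n)$.

A quantizer $Q$ is a countable family of Borel functions
$q_z\colon\reals^n\to[0,1]$ that sum to one. Given $\by$, it outputs $z$ with
probability $q_z(\by)$. Its \emph{rate} at $\bx$ is the mutual information
$R_Q(\bx)\coloneqq\MI(\by;z)$. This is at most the logarithm of the number of
outputs, and it equals the entropy $\Ent(z)$ when $Q$ is deterministic.

The score of $\by$ is $\bT\coloneqq\bS\tp\varphi(\bw)$, and that of $z$ is
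$\E[\bT\mid z]$ (see, e.g., \cite{Barnes2020}). We define the \emph{efficiency}
of $Q$ as the ratio of the traces of the two Fisher information matrices,
\begin{equation}\label{eq:eff}
  \eta_Q(\bx)\coloneqq\frac{\|\E[\bT\mid z]\|_2^2}{mnJ}
  =1-\frac{\|\bT-\E[\bT\mid z]\|_2^2}{mnJ}.
\end{equation}
Replacing $\E[\bT\mid z]$ in the last expression by any function of $z$ and $\bx$
gives a lower bound on $\eta_Q(\bx)$.

Good quantizers are obtained by rounding one-step estimators~\cite{Bickel1975}.
Let $\setG$ be the set of $g\in C^2(\reals)$ such that $g'$ and $g''$ are
bounded, $\E[g(w_1)]=0$, and $\E[g'(w_1)]=1$. By integration by parts, the last
condition means that $\E[g(w_1)\varphi(w_1)]=1$. The set $\setG$ contains the
identity. Its closure in $L^2(f)$ contains $\varphi/J$, as one sees by centering
and rescaling smooth compactly supported approximations. For $g\in\setG$, put
\begin{equation}\label{eq:U}
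  \br\coloneqq\by-\tfrac1n\bS\bS\tp\by,\qquad
  \bU_g\coloneqq\bS\tp\by+\bS\tp g(\br).
\end{equation}
The least-squares residual $\br$ is a function of $\bw$ alone, and
$\bS\tp\br=\mathbf 0$.

\begin{proposition}[Rounded Estimators Need Few Bits]\label{prop:free}
For every $g\in\setG$ and every $\bx$,
\begin{equation}\label{eq:onestep}
  \bigl\|\bU_g-n\bx-\bS\tp g(\bw)\bigr\|_2\leq C_g .
\end{equation}
Moreover, for $\delta\in(0,1]$, the quantizer
$z=\lfloor\bU_g/(\delta\sqrt n)\rfloor$ satisfies
\[
  R_Q(\bx)\leq m\log\frac1\delta+C_g,\qquad
  \eta_Q(\bx)\geq\frac{1}{J\|g\|_f^2}-C_g\Bigl(\delta+\frac1{\sqrt n}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\bv=\bS\tp\bw/n$, so that $r_i=w_i-\bs_i\tp\bv$,
$\bS\tp\by=n\bx+\sum_i\bs_i\bs_i\tp\bv$, and $\|\bv\|_4\leq C/\sqrt n$. By
Taylor's formula, the vector in \eqref{eq:onestep} equals
\[
  \Bigl(\sum_{i=1}^n\bigl(1-g'(w_i)\bigr)\bs_i\bs_i\tp\Bigr)\bv
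\]
plus a remainder of length at most $C_gn\,\bv\tp\bv$. The matrix in parentheses
has $L^4$ norm at most $C_g\sqrt n$. H\"older's inequality gives
\eqref{eq:onestep}.

Each entry of $z$ therefore has variance at most $C_g/\delta^2$. The rate bound
follows because an integer variable of variance $\sigma^2$ has entropy at most
$\frac12\log(2\pi e(\sigma^2+\frac1{12}))$~\cite{Cover2006}. Finally, with
$\theta=\|g\|_f^{-2}$, we have $\|\varphi-\theta g\|_f^2=J-\theta$. Thus
\[
  \bigl\|\bT-\theta(\delta\sqrt n\,z-n\bx)\bigr\|_2
  \leq\sqrt{mn(J-\theta)}+C_g(1+\delta\sqrt n),
\]
and \eqref{eq:eff} gives the bound on the efficiency.
\end{proof}

Taking $g$ close to $\varphi/J$ attains any efficiency below $1$, for large $n$,
at a rate that is bounded in $n$. Taking $g(t)=t$ gives $\bU_g=\bS\tp\by$. This
quantizer rounds the least-squares estimate, has convex regions, and attains any
efficiency below $1/J$ at a bounded rate.

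\section{Efficiency of Convex Quantizers}\label{sec:convex}

As in \cite{Pla2022}, a \emph{convex quantizer} is one for which every $q_z$ is
the indicator of a convex set. Our lower bounds hold for the larger class of
\emph{logconcave quantizers}, for which every $q_z$ is a logconcave function.
This class also contains convex quantizers preceded by logconcave dither. We call
the noise \emph{smooth} if $\Omega=\reals$ and $\varphi\in C^2(\reals)$ has
bounded first and second derivatives. Logistic and hyperbolic-secant noise are
examples.

\begin{theorem}[Convexity Costs $\sqrt n$ Bits]\label{th:main}
Consider model \eqref{eq:model} with $f$ and $\kappa$ fixed.
\begin{enumerate}
\item[a)] There is a nondecreasing function $\omega$, which depends only on $f$
and $\kappa$ and tends to $0$ at $0$, such that every logconcave quantizer
satisfies, at every $\bx$,
\[
  \eta_Q(\bx)\leq\frac1J+\omega\!\left(\frac{R_Q(\bx)}{\sqrt n}\right).
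\]
\item[b)] If $b_n/\sqrt n\to\infty$ as $n\to\infty$, there are convex quantizers
$Q_n$ with
\[
  \sup_{\bx}R_{Q_n}(\bx)\leq b_n\quad\text{and}\quad
  \inf_{\bx}\eta_{Q_n}(\bx)\to1 .
\]
\item[c)] If the noise is smooth and not Gaussian, there are $c,C>0$ such that
the following holds for all $n$ and all $0\leq b\leq cn$. Every logconcave
quantizer satisfies
\[
  1-\eta_Q(\bx)\geq c\,\frac{n}{n+b^2}
\]
at every $\bx$ for which $R_Q(\bx)\leq b$. Conversely, there is a convex
quantizer such that, at every $\bx$,
\[
  R_Q(\bx)\leq b\quad\text{and}\quad 1-\eta_Q(\bx)\leq C\,\frac{n}{n+b^2}.
\]
\end{enumerate}
\end{theorem}

Together with Proposition~\ref{prop:free}, the theorem shows that the best
efficiency of a convex quantizer tends to $1/J$ over the whole range
$1\ll b\ll\sqrt n$, and to $1$ for $b\gg\sqrt n$. The negative statements hold
even if the quantizer is designed with knowledge of $\bx$. The positive ones use
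a single deterministic quantizer for all $\bx$, with the rate measured by its
output entropy. By c), a convex quantizer with $\sqrt n\leq b\leq cn$ bits loses,
at best, the information in about $(n/b)^2$ samples.

\begin{remark}[Mean-Square Error]
The same threshold governs the error of arbitrary estimators. By the van Trees
inequality~\cite{Gill1995}, the worst-case mean-square error over $[-1,1]^m$ of
an estimator based on $z$ is at least $m/(nJ\sup\eta_Q+\pi^2)$, where the
supremum is over that cube. For logconcave quantizers whose rate is $o(\sqrt n)$
uniformly on the cube, this is at least $(1-o(1))m/n$, and $m/n$ is the error of
least squares. For the quantizers in b), the estimator $\hat\bU/n$ of
Lemma~\ref{lem:build} has error $(1+o(1))m/(nJ)$, uniformly in $\bx$.
\end{remark}

\begin{remark}[Finite Fisher Information Is Needed]
For uniform noise and $\bS=\mathbf 1$, report $\lfloor n\max_iy_i\rfloor$ and the
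first index that attains the maximum. This quantizer is convex, has rate
$O(\log n)$, and gives a mean-square error of $O(n^{-2})$.
\end{remark}

\section{Mathematical Study of Efficiency Under Convexity}\label{sec:proofs}

We rely on two classical results. Below, $\KL(\cdot\|\cdot)$ is the
Kullback--Leibler divergence.

\begin{theorem}[Pr\'ekopa's Theorem on Marginals {\cite{Prekopa1973}}]
\label{th:prekopa}
If $F$ is a logconcave function on $\reals^k\times\reals^l$, then
$\bu\mapsto\int F(\bu,\bv)\dd\bv$ is logconcave on $\reals^k$.
\end{theorem}

\begin{theorem}[Transportation Inequality {\cite{Bobkov1999,Otto2000}}]
\label{th:transport}
Let $\mu$ be a law on $\reals$ with pdf $e^{-V}$, where $V\in C^2(\reals)$ and
$V''\geq1$. Then, for every law $\nu$ with $\KL(\nu\|\mu)<\infty$ and every
$K$-Lipschitz function $\ell$,
\[
  \Bigl|\int\ell\dd\nu-\int\ell\dd\mu\Bigr|\leq K\sqrt{2\KL(\nu\|\mu)}.
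\]
\end{theorem}

We begin with part a). Its idea is that a logconcave function close to a constant
can be convex only to second order. Since the probabilities of all outputs sum to
one, on average they can also be concave only to second order.

To make this precise, take $h>0$ and $t_0<t_1$ with
$[t_0-h,t_1+h]\subset\Omega$, and define on $\Omega$
\begin{equation}\label{eq:chi}
  \chi(t)\coloneqq
  \frac{1_{[t_0,t_1]}(t-h)+1_{[t_0,t_1]}(t+h)-2\cdot1_{[t_0,t_1]}(t)}{f(t)} .
\end{equation}
Let $\setD$ be the linear span of all such functions. Every $\chi\in\setD$ is
bounded and has $\E[\chi(w_1)]=0$.

\begin{lemma}[Logconcave Quantizers Reveal Little About Nonlinear Statistics]
\label{lem:blind}
For every $\chi\in\setD$, every logconcave quantizer, and every $\bx$,
\[
  \sum_{i=1}^n\bigl\|\E[\chi(w_i)\mid z]\bigr\|_1\leq C_\chi R_Q(\bx).
\]
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to treat $\chi$ as in \eqref{eq:chi}. Let
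$f_*>0$ be the minimum of $f$ on $[t_0-h,t_1+h]$. Fix $i$ and an output $z$ of
positive probability, and let $L(t)=\Prob[z\mid w_i=t]/\Prob[z]$. The numerator
is the integral of $q_z(\bS\bx+\bw)\prod_{k\neq i}f(w_k)$ over the coordinates
other than $w_i=t$. By Theorem~\ref{th:prekopa}, $L$ is logconcave, so
$L(t)\geq\sqrt{L(t-h)L(t+h)}$. The conditional pdf of $w_i$ is $Lf$, and hence
\begin{align*}
  \E[\chi(w_i)\mid z]
  &=\int_{t_0}^{t_1}\bigl(L(t+h)+L(t-h)-2L(t)\bigr)\dd t\\
  &\leq\int_{t_0}^{t_1}\Bigl(\sqrt{L(t+h)}-\sqrt{L(t-h)}\Bigr)^2\dd t\\
  &\leq\frac4{f_*}\int\bigl(\sqrt L-1\bigr)^2f
   \leq\frac4{f_*}\int fL\log L .
\end{align*}
The last step uses $(\sqrt s-1)^2\leq s\log s-s+1$ and $\int Lf=1$. The final
integral is nonnegative, and its average over $z$ is $\MI(w_i;z)$. The variable
$\E[\chi(w_i)\mid z]$ has mean zero, so its $L^1$ norm is twice the mean of its
positive part. Therefore,
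\[
  \bigl\|\E[\chi(w_i)\mid z]\bigr\|_1\leq\frac8{f_*}\MI(w_i;z).
\]
Because the $w_i$ are independent, $\sum_i\MI(w_i;z)\leq\MI(\bw;z)=R_Q(\bx)$.
\end{proof}

For an arbitrary quantizer, Pinsker's inequality bounds the same sum only by a
multiple of $\sqrt{nR_Q(\bx)}$. The next lemma shows that the improvement applies
to all of the score except its linear part.

\begin{lemma}[Second Differences Approximate the Nonlinear Part of the Score]
\label{lem:dense}
The function $\varphi_\perp(t)\coloneqq\varphi(t)-t$ lies in the closure of
$\setD$ in $L^2(f)$.
\end{lemma}

\begin{proof}
Let $u\in L^2(f)$ be orthogonal to $\setD$. It is locally integrable on $\Omega$,
and
\[
  \int_{t_0}^{t_1}\bigl(u(t+h)+u(t-h)-2u(t)\bigr)\dd t=0
\]
for all admissible $h$, $t_0$, and $t_1$. For each $h$, the integrand therefore
vanishes for almost every $t$ with $t\pm h\in\Omega$. Integrating it against a
smooth test function, dividing by $h^2$, and letting $h\to0$ shows that $u''=0$
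as a distribution on $\Omega$. Thus $u$ is affine, and it is orthogonal to
$\varphi_\perp$ by \eqref{eq:score}. Hence
$\varphi_\perp\in(\setD^\perp)^\perp$.
\end{proof}

Lemma~\ref{lem:blind} is no longer informative at rates far above $\sqrt n$.
There, we move the noise a short distance towards a second noise vector that
produced the same output. By logconcavity, the move is hard to detect. It
nevertheless changes the score, so the output cannot determine the score
accurately.

\begin{lemma}[Logconcave Quantizers Leave the Score Uncertain]\label{lem:spread}
Let the noise be smooth and not Gaussian, let $\ba$ be a column of $\bS$, and put
$T(\bw)\coloneqq\ba\tp\varphi(\bw)$. There is $c>0$ such that every logconcave
quantizer with $R_Q(\bx)\leq b\leq cn$ satisfies
\[
  \bigl\|T(\bw)-\E[T(\bw)\mid z]\bigr\|_2^2\geq c\,\frac{n^2}{n+b^2}.
\]
\end{lemma}

\begin{proof}
Let $M$ bound $|\varphi'|$ and $|\varphi''|$. Logconcavity gives
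$\varphi'\geq0$.

\emph{Step 1: Side information.} Let $\bu$ be $\bw$ plus a standard Gaussian
vector independent of $(\bw,z)$. Given $\bu$, the $w_i$ are independent, with
pdfs $e^{-V_i(t)}\propto f(t)e^{-t^2/2+u_it}$. In particular,
$1\leq V_i''\leq M+1$. The function
\[
  \gamma(u)\coloneqq\Cov\bigl(\varphi'(w_1),w_1\mid u_1=u\bigr)
  =\frac{\mathrm d}{\mathrm du}\E[\varphi'(w_1)\mid u_1=u]
\]
is bounded and continuous. If it vanished identically, then, for some constant
$\lambda$, the Laplace transform of $(\varphi'(t)-\lambda)f(t)e^{-t^2/2}$ would
vanish. Then $\varphi'$ would be constant and $f$ Gaussian. Therefore,
$c_1\coloneqq\E|\gamma(u_1)|/(4\kappa)$ is positive.

We have $\sum_i|a_i|\geq\sum_ia_i^2/\kappa=n/\kappa$, so
$\sum_i\E|a_i\gamma(u_i)|\geq4c_1n$. After replacing $\ba$ by $-\ba$ if
necessary, the random set $\setA\coloneqq\{i:a_i\gamma(u_i)>0\}$ satisfies
\begin{equation}\label{eq:drift0}
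  \E\sum_{i\in\setA}a_i\gamma(u_i)\geq2c_1n .
\end{equation}
Let $\side$ consist of $\bu$ and of the $w_i$ with $i\notin\setA$. Given
$(\side,z)$, the remaining coordinates have the pdf
\[
  \pi(\bw)=L(\bw)\prod_{i\in\setA}e^{-V_i(w_i)},\qquad
  L(\bw)\coloneqq\frac{q_z(\bS\bx+\bw)}{\Prob[z\mid\side]},
\]
where $L$ is logconcave. Let $D_i$ be the divergence of the $i$th marginal of
$\pi$ from $e^{-V_i}$. Divergence from a product measure is superadditive, and
$z$ is independent of $\side$ given $\bw$. Hence
\begin{equation}\label{eq:budget}
  \E\sum_{i\in\setA}D_i\leq\E\log L(\bw)=\MI(\bw;z\mid\side)\leq\MI(\bw;z)\leq b .
\end{equation}

\emph{Step 2: A second noise vector.} Given $(\side,z)$, draw $\bw'$
independently of $\bw$ and from the same conditional law. Thus $w_i'=w_i$ for
$i\notin\setA$, and $\|w_i'-w_i\|_2\leq2$ for all $i$. Let $i\in\setA$, and let
$\ell$ be a $K$-Lipschitz function that may depend on $\side$. Since $w_i'$ and
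$w_i$ have the same conditional mean,
\begin{equation}\label{eq:key}
  \Bigl|\E[\ell(w_i)(w_i'-w_i)\mid\side]+\Cov(\ell(w_i),w_i\mid\side)\Bigr|
  =\bigl|\Cov(\ell(w_i),w_i'\mid\side)\bigr|
  \leq2K\E[D_i\mid\side].
\end{equation}
To see the inequality, note that the last covariance is the average over $z$ of
\[
  \bigl(\E[\ell(w_i)\mid\side,z]-\E[\ell(w_i)\mid\side]\bigr)
  \bigl(\E[w_i\mid\side,z]-\E[w_i\mid\side]\bigr),
\]
and apply Theorem~\ref{th:transport} to both factors. For $\alpha\in(0,1/2]$, set
$\bw^\alpha\coloneqq(1-\alpha)\bw+\alpha\bw'$.

\emph{Step 3: The move is hard to detect.} Let $D_*$ be the divergence of the law
of $(\bw^\alpha,z)$ from that of $(\bw,z)$. Given $(\side,z,\bw')$, the map
$\bw\mapsto\bw^\alpha$ is affine on the coordinates in $\setA$, with Jacobian
$(1-\alpha)^{|\setA|}$. A change of variables and the data-processing inequality
give
\[
  D_*\leq\E\bigl[\log\pi(\bw)-\log\pi(\bw^\alpha)-|\setA|\log(1-\alpha)\bigr].
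\]
The variables $\log L(\bw)$ and $\log L(\bw')$ have the same mean, which is
finite by \eqref{eq:budget}. Logconcavity then gives
$\E\log L(\bw^\alpha)\geq\E\log L(\bw)$, so the factor $L$ can be dropped. By
Taylor's formula and $-\log(1-\alpha)\leq\alpha+\alpha^2$,
\[
  D_*\leq\E\sum_{i\in\setA}\Bigl(\alpha V_i'(w_i)(w_i'-w_i)
  +\tfrac{M+1}2\alpha^2(w_i'-w_i)^2+\alpha+\alpha^2\Bigr).
\]
Integration by parts gives $\Cov(V_i'(w_i),w_i\mid\side)=1$. Using \eqref{eq:key}
with $\ell=V_i'$, and then \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:KL}
  D_*\leq2(M+1)\alpha b+(2M+3)\alpha^2n .
\end{equation}

\emph{Step 4: The move changes the score.} Let
$\Delta\coloneqq T(\bw)-T(\bw^\alpha)$. By Taylor's formula, \eqref{eq:key} with
$\ell=\varphi'$, \eqref{eq:drift0}, and \eqref{eq:budget},
\begin{align*}
  \E\Delta
  &\geq-\alpha\E\sum_{i\in\setA}a_i\varphi'(w_i)(w_i'-w_i)-2\kappa M\alpha^2n\\
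  &\geq2c_1\alpha n-2\kappa M\alpha b-2\kappa M\alpha^2n .
\end{align*}
This is at least $c_1\alpha n$ if $b/n$ and $\alpha$ are at most
$c_1/(4\kappa M)$. Also, $\|\Delta\|_2\leq2\kappa M\alpha n$ because $\varphi$ is
$M$-Lipschitz. The Paley--Zygmund inequality yields
\begin{equation}\label{eq:PZ}
  \Prob\bigl[|\Delta|\geq c_1\alpha n/2\bigr]\geq
  p\coloneqq\frac{c_1^2}{16\kappa^2M^2}.
\end{equation}

\emph{Step 5: Conclusion.} Take $\alpha=c_2/\sqrt{n+b^2}$. If $c_2$ is small
enough, then $\alpha$ meets the conditions above and \eqref{eq:KL} gives
$D_*\leq p^2/2$. By Pinsker's inequality, the probabilities of any event under
the laws of $(\bw^\alpha,z)$ and $(\bw,z)$ differ by at most $p/2$. Write
$\bar T(z)=\E[T(\bw)\mid z]$. On the event in \eqref{eq:PZ}, at least one of
$T(\bw)$ and $T(\bw^\alpha)$ is at distance $c_1\alpha n/4$ or more from
$\bar T(z)$. Therefore,
\[
  p\leq2\Prob\bigl[|T(\bw)-\bar T(z)|\geq c_1\alpha n/4\bigr]+p/2 .
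\]
It follows that $\|T(\bw)-\bar T(z)\|_2^2\geq(p/4)(c_1\alpha n/4)^2$, which is
the claim.
\end{proof}

It remains to build convex quantizers that match these bounds. Convexity of the
regions is preserved when a quantizer is composed with a linear map, and when
several quantizers are applied to the same input. It is thus enough to encode the
terms of \eqref{eq:U} one at a time.

\begin{lemma}[Convex Quantizers Can Encode One-Step Estimators]\label{lem:build}
Let $g\in\setG$ and $n^{-1/2}\leq\epsilon\leq1$. There are a convex quantizer $Q$
and a function $\hat\bU$ of its output such that, for every $\bx$,
\[
  R_Q(\bx)\leq C_g\epsilon n\quad\text{and}\quad
  \bigl\|\hat\bU-n\bx-\bS\tp g(\bw)\bigr\|_2\leq C_g/\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\tilde g(t)=g(t)-g(0)-g'(0)t$. Since $\bS\tp\br=\mathbf 0$,
\[
  \bU_g=\bS\tp\by+g(0)\bS\tp\mathbf 1+\bS\tp\tilde g(\br).
\]
We encode the first term by $\lfloor\bS\tp\by\rfloor$. This quantizer is convex
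and has error at most $\sqrt m$. Each entry has variance at most $Cn$, so the
entropy is at most $C(1+\log n)\leq C\epsilon n$. The second term is known.

Each $r_i$ is a linear function of $\bw$ with $\E[r_i^2]\leq1$. It is thus zero
or logconcave, and $\Prob[|r_i|>t]\leq e^{1-t}$
by~\cite[Lemma~5.17]{Lovasz2007}. Hence $\E[e^{|r_i|/2}]\leq1+e<4$.
Lemma~\ref{lem:hinge} in the Appendix now encodes each of the $m$ entries of the
third term by a convex quantizer of $\br$, with entropy at most $C_g\epsilon n$
and $L^2$ error at most $6/\epsilon$. These bounds hold for all $\bx$, because
the law of $\br$ does not depend on $\bx$.

Let $Q$ report all of these outputs, and let $\hat\bU$ be the sum of the three
decoded terms. Then $\|\hat\bU-\bU_g\|_2\leq C/\epsilon$. Subadditivity of
entropy and \eqref{eq:onestep} complete the proof.
\end{proof}

Lemmas~\ref{lem:blind}--\ref{lem:build} give the three parts of the main result.

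\begin{proof}[Proof of Theorem~\ref{th:main}]
For a), let $\ba$ be a column of $\bS$, let $\chi\in\setD$, and put
$X=\E[\ba\tp\chi(\bw)\mid z]$. Lemma~\ref{lem:blind} gives
$\|X\|_1\leq C_\chi R_Q(\bx)$, and Jensen's inequality gives
$\|X\|_4\leq\|\ba\tp\chi(\bw)\|_4\leq C_\chi\sqrt n$. By H\"older's inequality,
\[
  \|X\|_2\leq\|X\|_1^{1/3}\|X\|_4^{2/3}
  \leq C_\chi\sqrt n\,\bigl(R_Q(\bx)/\sqrt n\bigr)^{1/3}.
\]
Now write
$\ba\tp\varphi(\bw)=\ba\tp\bw+\ba\tp(\varphi_\perp-\chi)(\bw)+\ba\tp\chi(\bw)$.
The first two terms have $L^2$ norms $\sqrt n$ and
$\sqrt n\,\|\varphi_\perp-\chi\|_f$, which conditioning on $z$ does not increase.
This holds for every column, so \eqref{eq:eff} gives
\[
  \sqrt{J\eta_Q(\bx)}\leq1+\omega_0\bigl(R_Q(\bx)/\sqrt n\bigr),\qquad
  \omega_0(t)\coloneqq\inf_{\chi\in\setD}
  \bigl(\|\varphi_\perp-\chi\|_f+C_\chi t^{1/3}\bigr).
\]
By Lemma~\ref{lem:dense}, $\omega_0(t)\to0$ as $t\to0$. Take
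$\omega=(2\omega_0+\omega_0^2)/J$.

For b), approximate $\bT$ by $J(\hat\bU-n\bx)$ in \eqref{eq:eff}. The quantizer
of Lemma~\ref{lem:build} satisfies, at every $\bx$,
\begin{equation}\label{eq:upper}
  R_Q(\bx)\leq C_g\epsilon n,\qquad
  \sqrt{1-\eta_Q(\bx)}\leq\sqrt J\,\|g-\varphi/J\|_f+\frac{C_g}{\epsilon\sqrt n},
\end{equation}
where we fix $C_g\geq1$. For a given $g$, choose
$\epsilon=\min\{1,b_n/(C_gn)\}$. Then $\epsilon\sqrt n\to\infty$, so this choice
is admissible for large $n$ and the last term tends to zero. Letting $g$ tend to
$\varphi/J$ slowly enough with $n$ proves b).

For c), the lower bound follows from Lemma~\ref{lem:spread} and \eqref{eq:eff}.
We may take $c\leq1$. For the upper bound, smoothness gives
$g=\varphi/J\in\setG$. If $b\geq C_g\sqrt n$, then \eqref{eq:upper} with
$\epsilon=b/(C_gn)$ yields $1-\eta_Q(\bx)\leq Cn/b^2\leq2Cn/(n+b^2)$. If
$b<C_g\sqrt n$, then $n/(n+b^2)$ is bounded away from zero, and the quantizer
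with a single region suffices.
\end{proof}

\appendix[Random hinge combinations]

Here we construct the quantizer used in Lemma~\ref{lem:build}. A maximum of
affine functions divides space into convex pieces, and slicing each piece by the
value of the maximum keeps it convex. We approximate a nonlinear additive
statistic by the difference of two random maxima of this kind. The selection
rule, and the bound on the selected index, follow the Poisson functional
representation of~\cite{Li2018}. The facts about Poisson processes that we use
can be found in~\cite{Kingman1993}.

\begin{lemma}[Maxima of Random Hinges Encode Additive Statistics]
\label{lem:hinge}
Let $g\in C^2(\reals)$ have bounded $g'$ and $g''$, with $g(0)=g'(0)=0$. Let
$\ba\in[-\kappa,\kappa]^n$, let $1/n\leq\epsilon\leq1$, and let $\br$ be any
random vector with $\E[e^{|r_i|/2}]\leq4$ for all $i$. Then there are a convex
quantizer $Q$ and a function $G$ such that
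\[
  \Ent\bigl(Q(\br)\bigr)\leq C_g\epsilon n\quad\text{and}\quad
  \bigl\|\ba\tp g(\br)-G(Q(\br))\bigr\|_2\leq6/\epsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Decomposition into hinges.} Define the convex functions
$h_t(v)=(v-t)_+/4$ for $t\geq0$ and $h_t(v)=(t-v)_+/4$ for $t<0$. Then
$0\leq h_t(v)\leq|v|/4$, and $h_t(v)>0$ only if $t$ lies between $0$ and $v$. The
function $\rho(t)=4g''(t)-\operatorname{sgn}(t)g'(t)$ is bounded, and
\[
  g(v)=\int\bigl(e^{h_t(v)}-1\bigr)\rho(t)\dd t .
\]
Indeed, on each half-line both sides solve
$4y''-\operatorname{sgn}(v)y'=\rho$ with $y(0)=y'(0)=0$. Splitting $a_i\rho$ into
its positive and negative parts expresses $\epsilon\,\ba\tp g(\bv)$ as the
difference of two functions of the form
\[
  \Lambda(\bv)=\epsilon\sum_{i=1}^n\int\bigl(e^{h_t(v_i)}-1\bigr)\rho_i(t)\dd t,
  \qquad0\leq\rho_i\leq C_g .
\]
It suffices to encode one such $\Lambda(\br)$ by a convex quantizer with entropy
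at most $C_g\epsilon n$ and $L^2$ error at most $3$.

\emph{Step 2: The quantizer.} Let $P$ be the law of a Poisson process $N$ on
$\{1,\dots,n\}\times\reals$ with intensity $\epsilon\rho_i(t)\dd t$, and let
$\phi_N(\bv)=\sum_{(i,t)\in N}h_t(v_i)$. Campbell's formula gives
$\E[e^{\phi_N(\bv)}]=e^{\Lambda(\bv)}$. Our codebook consists of independent
samples $N_1,N_2,\dots$ from $P$ and of the arrival times $\tau_1<\tau_2<\cdots$
of an independent unit-rate Poisson process. It is drawn independently of $\br$.
Put
\[
  F(\bv)\coloneqq\max_{j\geq1}\bigl(\phi_{N_j}(\bv)-\log\tau_j\bigr).
\]
Almost surely, this maximum is attained for every $\bv$. To see this, fix an
integer $l\geq1$, and let $Y_j$ be $l/4$ times the number of points of $N_j$ with
$|t|\leq l$. Then $\phi_{N_j}\leq Y_j$ on $[-l,l]^n$. The $e^{Y_j}$ are i.i.d.\
and integrable, so $e^{Y_j}/j\to0$, while $\tau_j/j\to1$. Thus
$Y_j-\log\tau_j\to-\infty$.

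Define $Q(\bv)=(j,A,k)$, where $j$ is the smallest maximizer, $A$ is the finite
set of points $(i,t)\in N_j$ with $h_t(v_i)>0$, and $k=\lfloor F(\bv)\rfloor$.
For a given codebook there are countably many such triples. Each one defines a
convex region, for the following reasons. The condition that the positive hinges
of $N_j$ are exactly those in $A$ defines an intersection of halfspaces, on which
$\phi_{N_j}$ is affine. Within this set, the condition that $j$ is the smallest
maximizer requires each convex function $\phi_{N_{j'}}-\log\tau_{j'}$ to lie
below an affine one, strictly if $j'<j$. Finally, $F$ is affine on the resulting
convex set, so the value of $k$ restricts $\bv$ to a slab.

\emph{Step 3: Accuracy.} Fix $\bv$ and consider the random codebook. By the
mapping theorem, the pairs $(\tau_je^{\Lambda(\bv)-\phi_{N_j}(\bv)},N_j)$ form a
Poisson process with intensity $\mathrm d\tau\otimes P_{\bv}$, where
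$\mathrm dP_{\bv}=e^{\phi_N(\bv)-\Lambda(\bv)}\dd P$. Comparing Laplace
functionals shows that $P_{\bv}$ is the law of a Poisson process with intensity
$\epsilon e^{h_t(v_i)}\rho_i(t)\dd t$.

From now on, $(j,A,k)=Q(\bv)$. The index $j$ is that of the pair with the
smallest first coordinate, and this coordinate is $\xi=e^{\Lambda(\bv)-F(\bv)}$.
Hence $\xi$ is a standard exponential variable and $N_j\sim P_{\bv}$. In
particular,
\begin{equation}\label{eq:gumbel}
  \E\bigl[(F(\bv)-\Lambda(\bv))^2\bigr]=\E\bigl[(\log\xi)^2\bigr]
  =1.978\ldots<2 .
\end{equation}

\emph{Step 4: Entropy.} For almost every codebook, the weights
\[
  W(j,A,k)\coloneqq\frac1{2j^2}\cdot
  \frac{\prod_{(i,t)\in A}e^{-|t|}}{\prod_{(i,t)\in N_j}(1+e^{-|t|})}\cdot
  \frac{e^{-|k|}}3
\]
are positive, and their sum over all triples is at most one. By Gibbs'
inequality, the entropy of $Q(\br)$ for that codebook is at most the mean of
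$-\log W(Q(\br))$ over $\br$.

We average this quantity over the codebook, first for a fixed input $\bv$. Given
the selected pair, the other pairs form a Poisson process whose intensity is a
restriction of the original one. The number $j-1$ of arrivals before $\tau_j$
therefore has conditional mean at most $\tau_j\leq\xi e^{\phi_{N_j}(\bv)}$. Since
$\phi_{N_j}\geq0$, Jensen's inequality gives
\[
  \E\log j\leq\E\log(1+\xi)+\E\phi_{N_j}(\bv)\leq\log2+\E\phi_{N_j}(\bv).
\]
By \eqref{eq:gumbel}, $\E|k|\leq\Lambda(\bv)+3$. Campbell's formula for $P_{\bv}$
now yields
\begin{align*}
  \E\bigl[-\log W(Q(\bv))\bigr]
  &\leq C+\Lambda(\bv)+\E\Bigl[2\phi_{N_j}(\bv)+\sum_{(i,t)\in A}|t|
     +\sum_{(i,t)\in N_j}e^{-|t|}\Bigr]\\
  &\leq C+C_g\epsilon\sum_{i=1}^n\int e^{h_t(v_i)}
     \Bigl(\bigl(1+2h_t(v_i)+|t|\bigr)1_{\{h_t(v_i)>0\}}+e^{-|t|}\Bigr)\dd t\\
  &\leq C+C_g\epsilon\sum_{i=1}^ne^{|v_i|/2}.
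\end{align*}
Setting $\bv=\br$ and using $\epsilon n\geq1$ shows that the entropy of $Q(\br)$,
averaged over the codebook, is at most some $B\leq C_g\epsilon n$.

\emph{Step 5: Choice of the codebook.} By Step~4 and \eqref{eq:gumbel}, the
quantity
\[
  \Ent\bigl(Q(\br)\bigr)/B+\|F(\br)-\Lambda(\br)\|_2^2/2,
\]
computed for each codebook, has an average below $2$. Fix a codebook for which it
is below $2$. Its entropy is at most $2B$, and
$\|k-\Lambda(\br)\|_2\leq1+\|F(\br)-\Lambda(\br)\|_2\leq3$.
\end{proof}

\begin{remark}[Nonconvex Quantizers With Logconcave Likelihoods]
A nonconvex quantizer can have a logconcave likelihood for one particular $\bS$.
An example is the rounded sample median for $\bS=\mathbf 1$ and odd $n$, because
the median has a logconcave pdf. The guarantee of \cite{Pla2022} is stronger, as
it holds for every $\bS$. For Laplace noise, this guarantee alone carries the
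cost: Theorem~\ref{th:main}.a holds for any quantizer for which all the functions
$\boldsymbol\theta\mapsto\E[q_z(\boldsymbol\theta+\bw)]$ are logconcave on
$\reals^n$.

To prove this, replace \eqref{eq:chi} by the bounded centered functions
\[
  \chi=\frac{f(\cdot-t-h)+f(\cdot-t+h)-2f(\cdot-t)}{f},\qquad t\in\reals,\ h>0 .
\]
With $L$ as in Lemma~\ref{lem:blind}, the convolution $\bar L=L*f$ is logconcave
by assumption, and
$\E[\chi(w_i)\mid z]=\bar L(t+h)+\bar L(t-h)-2\bar L(t)$. Jensen's inequality and
$f(\cdot-s)\leq e^{\sqrt2|s|}f$ give
\[
  \Bigl(\sqrt{\bar L(s)}-1\Bigr)^2\leq e^{\sqrt2|s|}\int\bigl(\sqrt L-1\bigr)^2f ,
\]
so the proof of Lemma~\ref{lem:blind} applies. If $u\in L^2(f)$ is orthogonal to
all these $\chi$, then the continuous function $u*f$ has vanishing second
differences and is affine. So is $u=u*f-(u*f)''/2$, which gives
Lemma~\ref{lem:dense}. We do not know for which other noise laws this stronger
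statement holds.
\end{remark}

\end{document}
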